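\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}_{\delta}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimum cuts, shortest paths and the bias from mismeasured covariates in causal graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately an average treatment effect can be recovered when covariates are recorded with error. The causal graph is arbitrary and may have hidden variables, and each covariate comes with a bound on the probability that its recorded value is wrong. If the errors are otherwise unrestricted, the smallest worst-case bias attainable by any method is, to first order and with an exact constant, a maximum flow whose capacities are the error rates. Ordinary adjustment for a minimum cut attains it. To this order further covariates are useless, even if no subject has more than one wrong entry. If the errors are independent and local, the answer is instead given by a shortest path. With error rate $\eps$ and $k$ disjoint adjustment sets, the best method has worst-case bias of order $\eps^{k}$, and ordinary adjustment, which ignores the errors, has worst-case bias of order $\eps^{\lceil k/2\rceil}$. Finally, among the cheapest sets of covariates that contain $k$ disjoint adjustment sets there is a most efficient one, and we compute it in polynomial time.
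\end{abstract}

\section{Introduction}

This paper concerns the use of a causal graph to decide which covariates to measure in an observational study. An adjustment set is a set of covariates that suffices to control for confounding. When measurements are exact, all adjustment sets identify the same effect, and the choice among them is a matter of cost and variance. When measurements can be wrong, the choice also affects the bias, which no sample size removes. We show how the graph determines this bias.

Graphical rules for comparing the variances that different adjustment sets yield were given by Henckel et al.\ (2022) for linear models and by Rotnitzky and Smucler (2020) for non-parametric models. Smucler et al.\ (2022) allowed for hidden variables. Van der Zander et al.\ (2019) computed cheapest adjustment sets by network flows. Smucler and Rotnitzky (2022), our starting point, proved that one of the cheapest sets has the smallest variance, and read it off a maximum flow. Their procedure buys exactly one cut of a network. This raises the question of whether one cut is the right thing to buy when measurements fail, and of what a second or third cut would be worth.

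The literature on mismeasured confounders mostly takes the adjustment set as given. Greenland (1980), Ogburn and VanderWeele (2012) and Zhang and Lee (2024) ask whether adjusting for a mismeasured confounder removes part of the bias. Guo et al.\ (2022) bound the effect by robust optimization when the noise level is known, in the spirit of the corrupted sampling model of Horowitz and Manski (1995). Kuroki and Pearl (2014) and Miao et al.\ (2018) recover the effect from proxies, under exclusion restrictions and rank or completeness conditions. Schulman and Srivastava (2016) show that identification in a graph can be very badly conditioned. We know of no earlier result that gives the best attainable bias in a general graph as a function of the error rates of the individual covariates.

We give such results for two models of error. For unrestricted errors, one cut is all that can be used. It is the minimum cost adjustment set with error rates in the role of costs, and a maximum flow describes errors that defeat every other method. For independent local errors, each additional cut multiplies the best attainable bias by the error rate. Half of this gain in the exponent requires no special method: ordinary adjustment for three disjoint adjustment sets together has no first-order bias, whatever the law of the covariates. The upper bounds need no smoothness, rank or completeness conditions. All our statements about bias concern infinite samples and worst cases.

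Section 2 collects the facts about graphs that we use, and Section 3 defines the model. Section 4 treats unrestricted errors and Section 5 treats local errors. Section 6 solves the resulting design problem and gives examples. Proofs are in the Appendix.

\section{Background}

\subsection{Directed graphs}

We write $\pa(W)$ for the parents of a vertex $W$ in a directed acyclic graph. A law factorizes according to the graph if it is obtained by drawing each vertex from a conditional law given its parents. The moral graph joins any two vertices that are adjacent or have a common child. A set $S_3$ d-separates $S_1$ from $S_2$ if and only if it separates them in the moral graph of the subgraph induced by $S_1\cup S_2\cup S_3$ and its ancestors. In that case $S_1$ and $S_2$ are independent given $S_3$ under every law that factorizes (Lauritzen et al., 1990).

\subsection{Undirected graphs and flows}

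Let $\HH$ be an undirected graph with non-adjacent vertices $A$ and $Y$. A clique is a set of pairwise adjacent vertices. A path is chordless if only its consecutive vertices are adjacent. We let $\Gamma$ be the set of chordless paths from $A$ to $Y$, and identify each with its interior vertices. Every path from $A$ to $Y$ contains a member of $\Gamma$. A separator is a set of vertices, other than $A$ and $Y$, that meets every $\gamma\in\Gamma$.

Give each vertex a capacity in $(0,\infty]$. A flow is a family of numbers $f_\gamma\geq0$, $\gamma\in\Gamma$, such that $\sum_{\gamma\ni W}f_\gamma$ is at most the capacity of $W$, for every $W$. The max-flow min-cut theorem says that the largest value $\sum_\gamma f_\gamma$ of a flow equals the smallest total capacity of a separator (Ford and Fulkerson, 1962).

The \emph{depth} of a set $Z$ is $d(Z)=\min_{\gamma\in\Gamma}|\gamma\cap Z|$. It is classical that $d(Z)$ is also the largest number of disjoint separators contained in $Z$.

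\section{Causal graphical models with mismeasured covariates}

Let $\G$ be a causal directed acyclic graph with vertex set $V$, a treatment $A\in\{0,1\}$ and an outcome $Y\in[0,1]$ that is a descendant of $A$. We record $A$ and $Y$ exactly, and some non-descendants of $A$ with error. Mediators are not recorded.

Two reductions simplify the notation. First, we delete the vertices that are not ancestors of $Y$. Our methods do not use them, and our lower bounds remain valid if they are recorded, since they can be made constant. Second, we integrate out the mediators, so that their remaining parents become parents of $Y$. Every law for the reduced graph arises in this way, because each mediator can store the values of its parents.

Thus $V=X\cup\{A,Y\}$, the only child of $A$ is $Y$, and the members of $X$, called covariates, are ancestors of $Y$. Covariates are real valued, which by coding includes vectors and categories. Let
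\[
e=P(A=1\mid X),\qquad \mu_a=E_P(Y\mid A=a,X),\qquad \tau(P)=E_P(\mu_1-\mu_0).
\]
Then $\tau(P)$ is the average treatment effect. Fix $0<\delta<1/2$. The model $\PP$ consists of all laws that factorize according to $\G$ and satisfy $\delta\leq e\leq1-\delta$.

Let $\HH$ be the moral graph of $\G$ with the edge $A\to Y$ removed. We assume that $\Gamma$ is not empty, since otherwise there is no confounding. The separators of $\HH$ are the sets of covariates that satisfy the back-door criterion (Pearl, 2009), and we also call them adjustment sets. A separator $O$ satisfies
\[
\tau(P)=E_P\{E_P(Y\mid A=1,O)-E_P(Y\mid A=0,O)\}.
\]

Let $Z\subset X$ be the set of recorded covariates. Each $W\in Z$ has a recorded value $W^*$ and an error rate $\eps_W\in(0,1/2]$. For $W\in X\setminus Z$ we put $W^*=0$ and $\eps_W=1$. For $T\subset X$ we write $\eps^T=\prod_{W\in T}\eps_W$.

\begin{definition}
A recording mechanism is a conditional law of $Z^*=(W^*)_{W\in Z}$ given $V$ such that $\Pr(W^*\neq W)\leq\eps_W$ for all $W\in Z$.
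\begin{enumerate}
\item It is sparse if, almost surely, $W^*\neq W$ for at most one $W\in Z$.
\item It is local if the $W^*$ are independent given $V$ and, for each $W\in Z$, we have $\Pr(W^*\neq W\mid V)\leq\eps_W$ and the law of $W^*$ depends on $V$ only through some clique $K_W\subset X$ of $\HH$ that contains $W$.
\end{enumerate}
\end{definition}

General mechanisms include recall bias, errors shared by several entries, and non-ignorable missingness. Local mechanisms include independent non-differential misclassification. They also allow the error in a covariate to depend, for instance, on its parents, as when the misreporting of smoking depends on education. The cliques $K_W$ need not be known. Additive noise that alters every value is outside the model.

Let $Q$ be the law of $(A,Y,Z^*)$. A method is any function $\Phi(Q)$. It may use $\G$, $\delta$ and the error rates. The minimax bias is
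\[
B_{\rm all}(\eps)=\inf_\Phi\ \sup\ |\Phi(Q)-\tau(P)|,
\]
where the supremum is over $P\in\PP$ and all recording mechanisms. We define $B_{\rm sparse}$ and $B_{\rm loc}$ by restricting the mechanisms to be sparse or local. One method is ordinary adjustment for a set $O\subset Z$,
\[
\tau^*_O(Q)=E_Q\{b_1^*(O^*)-b_0^*(O^*)\},
\]
where $b_a^*$ is any version of $E_Q(Y\mid A=a,O^*)$ with values in $[0,1]$. It is what the usual non-parametric estimators estimate when the errors are ignored.

\section{Unrestricted errors and minimum cuts}

Suppose that $Z$ contains a separator, and let
\[
\kappa=\min\Big\{\sum_{W\in O}\eps_W:\ O\subset Z\text{ is a separator}\Big\}.
\]
A minimizer is a minimum cost adjustment set for the costs $\eps_W$, so the algorithm of Smucler and Rotnitzky (2022) finds one.

\begin{theorem}\label{th:cut}
\ \begin{enumerate}
\item If $O$ attains $\kappa$, then $|\tau_O^*(Q)-\tau(P)|\leq\kappa/\delta$ for every $P\in\PP$ and every recording mechanism.
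\item If $\kappa\leq1/2-\delta$, then $B_{\rm all}(\eps)\geq\kappa/(\delta+2\kappa)$.
\item If the error rates of the recorded covariates are multiplied by $\eta$, then
\[
\lim_{\eta\downarrow0}\frac{B_{\rm all}(\eta\eps)}{\eta}
=\lim_{\eta\downarrow0}\frac{B_{\rm sparse}(\eta\eps)}{\eta}
=\frac{\kappa}{\delta}.
\]
\end{enumerate}
\end{theorem}

The graph enters these bounds only through $\kappa$. A method may combine many adjustment sets, use other identifying formulas, or repair the data using the independences that the graph implies. In the worst case it gains at most a factor $1+2\kappa/\delta$ over adjustment for one minimum cut.

The lower bound gives the flow a statistical meaning: $f_\gamma$ is the fraction of subjects whose records are falsified along the path $\gamma$. One might hope that the difficulty disappears if many entries of one record cannot be wrong together. Part 3 shows that it does not. Single errors, placed on different subjects, can imitate the falsification of a whole path. Nor does it disappear if the errors are unrelated to the true data but related to each other, as we show after the proof.

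\section{Local errors and shortest paths}

\subsection{The best attainable bias}

Let
\[
\lambda=\max_{\gamma\in\Gamma}\eps^\gamma .
\]
Thus $\log(1/\lambda)$ is the distance from $A$ to $Y$ when the vertex $W$ has length $\log(1/\eps_W)$.

\begin{theorem}\label{th:path}
There is a constant $C$, depending only on the number of covariates, such that
\[
\frac{1-2\delta}{4}\,\lambda\ \leq\ B_{\rm loc}(\eps)\ \leq\ \frac{C}{\delta}\,\lambda .
\]
\end{theorem}

The upper bound builds on an idea from proximal inference, where the existence of an outcome bridge function and a treatment bridge function identifies the effect (Kallus et al., 2021; Cui et al., 2024). Under local errors such functions need not exist. We construct approximate ones by expansions in connected sets that grow out of $Y$ and out of $A$, and we discard the pairs of terms that touch. Every discarded pair covers a path from $A$ to $Y$.

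The lower bound uses errors that depend on neighbouring covariates. If each error is known to depend only on its own true value, proxy methods can do better.

\subsection{The bias of ordinary adjustment}

Theorem \ref{th:path} says what the data determine, but does not supply a convenient estimator. We now ask what happens if the investigator simply adjusts for everything that was recorded. Let $B_{\rm adj}(\eps)$ be the supremum of $|\tau^*_Z(Q)-\tau(P)|$ over $P\in\PP$ and local mechanisms.

\begin{definition}
Give $W\in Z$ the weight $\log\{(1-\eps_W)/\eps_W\}$. A set $D\subset Z$ outvotes the path $\gamma$ if the total weight of $\gamma\cap D$ is at least half that of $\gamma\cap Z$. For $\Gamma'\subset\Gamma$, let $\omega(\Gamma')$ be the probability that some member of $\Gamma'$ is outvoted by a random set that contains each $W\in Z$ independently with probability $\eps_W$.
\end{definition}

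\begin{theorem}\label{th:adj}
If no two paths in $\Gamma'\subset\Gamma$ share a vertex of $Z$, then
\[
(1-2\delta)\,\omega(\Gamma')\ \leq\ B_{\rm adj}(\eps)\ \leq\ \frac{1-2\delta}{\delta(1-\delta)}\,\omega(\Gamma).
\]
\end{theorem}

Taking for $\Gamma'$ the best single path shows that $B_{\rm adj}$ is always of the order of $\omega(\Gamma)$, up to constants depending on $\delta$ and $|\Gamma|$. So adjustment behaves like a majority vote along each path. This is so although the covariates on a path are different variables, with arbitrary state spaces and arbitrary dependence.

The proof of the upper bound uses the exchange argument of van den Berg (1993), together with the observation, familiar from Dennis et al.\ (2002), that if two sets of errors cover a path then one of them covers half of it. Decay of conditional dependence under weak noise has also been studied for Gibbs states (Zhang and Gopalakrishnan, 2025).

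For equal error rates the three theorems read as follows.

\begin{corollary}\label{cor}
Let $Z$ have depth $k\geq1$ and let $\eps_W=\eps$ for all $W\in Z$. As $\eps\to0$, with the graph and $\delta$ fixed,
\[
B_{\rm all}\asymp B_{\rm sparse}\asymp\eps,\qquad
B_{\rm adj}\asymp\eps^{\lceil k/2\rceil},\qquad
B_{\rm loc}\asymp\eps^{k}.
\]
\end{corollary}

Minimal adjustment sets, and in particular minimum cost ones, have depth one. No analysis of a study that records only such a set can guarantee a bias of smaller order than $\eps$.

\section{Optimal minimum cost sets of given depth}

Let $N\subset X$ be the observable covariates, with costs $c(W)>0$ that add over sets. By Corollary \ref{cor}, under local errors with a common rate, a bias of order $\eps^r$ requires depth $r$ with the best method and depth $2r-1$ with ordinary adjustment. We therefore seek the cheapest $Z\subset N$ of depth at least $k$, where $1\leq k\leq d(N)$.

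Ties in cost are broken by efficiency. For adjustment sets $O$ and $Z$, write $O\preceq Z$ if, for every $P\in\PP$ and in the absence of errors, non-parametric regular asymptotically linear estimators of $\tau$ that adjust for $O$ have asymptotic variance no larger than those that adjust for $Z$.

Split each covariate $W$ into $W'$ and $W''$, as in the network of Smucler and Rotnitzky (2022). Consider the problem of minimizing $\sum_{W\in N}c(W)\{x(W'')-x(W')\}$ subject to
\begin{equation}\label{eq:lp}
\begin{aligned}
&0\leq x(W')\leq x(W'')\leq k,\qquad x(W'')-x(W')\leq 1\{W\in N\},\\
&x(W')\leq x(U'')\quad\text{for covariates $U,W$ adjacent in }\HH,\\
&x(W')=0\ \text{ if }W\in\pa(Y),\qquad x(W'')=k\ \text{ if }W\in\pa(A).
\end{aligned}
\end{equation}
This is the dual of a minimum cost flow problem. Its use for finding cheapest disjoint cuts is known (Wagner, 1990; Dean et al., 2011). What we add is the choice of a statistically optimal solution.

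\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Solve the linear program \eqref{eq:lp}.
\item Among its optimal solutions, find one, $x^*$, with the largest sum of coordinates.
\item Return $O_k=\{W:x^*(W'')>x^*(W')\}$.
\end{enumerate}

\begin{theorem}\label{th:design}
Algorithm 1 runs in polynomial time. The set $O_k$ has minimum cost among subsets of $N$ of depth at least $k$, and $O_k\preceq Z$ for every other such set $Z$ of minimum cost.
\end{theorem}

For $k=1$ this is the theorem of Smucler and Rotnitzky (2022), stated for the average treatment effect. Given a budget per subject, the best exponent that any set of covariates and any method can attain under local errors is the largest $k$ for which $O_k$ is affordable.

\subsection{Examples}

Consider the graph with edges $A\to Y$, $A\leftarrow W_1\to W_2\to Y$ and $A\leftarrow W_3\to W_4\to Y$, which is Figure 3 of Smucler and Rotnitzky (2022). The two chains are the only members of $\Gamma$. If all four covariates are recorded, then
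\[
\kappa=\min(\eps_1,\eps_2)+\min(\eps_3,\eps_4),\qquad
\lambda=\max(\eps_1\eps_2,\eps_3\eps_4).
\]
With a common rate and local errors, the second cut lowers the attainable bias to order $\eps^2$. Ordinary adjustment still has bias of order $\eps$, since one error produces a tied vote.

Next take $A\to Y$ and $m$ chains $A\leftarrow W_{i1}\to\dots\to W_{ik}\to Y$, all recorded with rate $\eps$. The members of $\Gamma$ are disjoint, so the bounds of Theorem \ref{th:adj} differ only by the factor $\delta(1-\delta)$, for all $m$, $k$ and $\eps$. By Chernoff's bound, $\omega(\Gamma)\leq m\{4\eps(1-\eps)\}^{k/2}$. At any fixed rate below $1/2$, a depth of order $\log m$ therefore makes ordinary adjustment accurate, even when almost every record has errors in every adjustment set.

For instance, let $m=10$, $\eps=0.01$ and $\delta=0.2$. Under local errors the worst-case bias of ordinary adjustment is at least $0.057$ for $k=1$, at most $0.012$ for $k=3$, and at most $0.0004$ for $k=5$. Under unrestricted errors every method has worst-case bias at least $0.25$, for every $k$.

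\section{Appendix}

All the lower bounds use the following way of sending a random sign along a path. It is a parity construction of the kind used by Shpitser and Pearl (2006) to prove non-identifiability.

\begin{lemma}\label{lem:wire}
Let $\gamma=(W_1,\dots,W_r)\in\Gamma$, listed from $A$ to $Y$, and let $\theta_1,\dots,\theta_{r-1}\in[0,1]$. There is a law for $X$ that factorizes according to $\G$, under which each covariate is a possibly empty vector of signs, with the following properties.
\begin{enumerate}
\item Each $W_j$ has one private coordinate $\xi_j$. Every other coordinate of a covariate is a copy of an entry of a vector $o$ of independent uniform signs.
\item There are products $\chi_j$ of entries of $o$ such that the vector of signs $\zeta_j=\chi_j\xi_j$ is independent of $o$ and has mass function $2^{-r}\prod_{j<r}(1+\theta_j\zeta_j\zeta_{j+1})$.
\item $\zeta_1$ is a function of $\pa(A)$, and $\zeta_r$ is a function of $\pa(Y)\setminus\{A\}$. Each $\zeta_j\zeta_{j+1}$ is a function of a clique of covariates containing $W_j$ and $W_{j+1}$.
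\end{enumerate}
The coordinates and these functions do not depend on $\theta$.
\end{lemma}

\begin{proof}
Once $A\to Y$ is removed, neither $A$ nor $Y$ has children. Hence $W_1\in\pa(A)$ and $W_r\in\pa(Y)$. Let $n_1,\dots,n_{r-1}$ be independent signs with means $\theta_j$.

If $W_j$ and $W_{j+1}$ are joined by an arrow, let the private sign at its head be $n_j$ times that at its tail, and put $o_j=1$. No vertex is the head of two such arrows, because its two parents would form a chord. Let the remaining private signs be independent and uniform.

Otherwise $W_j$ and $W_{j+1}$ have a common child. It is a covariate, again because $\gamma$ has no chord. Give it the coordinate $o_j=n_j\xi_j\xi_{j+1}$, and copy $o_j$ along a directed path of covariates to a parent of $A$ or of $Y$. Let $o$ consist of these signs, and let $I$ index those sent to a parent of $A$.

The density of $(\xi,o)$ with respect to the uniform law is $\prod_j(1+\theta_jo_j\xi_j\xi_{j+1})$. Put $\chi_j=\prod_{i\in I}o_i\prod_{i<j}o_i$. Then
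\[
\zeta_j\zeta_{j+1}=o_j\xi_j\xi_{j+1},\qquad
\zeta_1=\xi_1\prod_{i\in I}o_i,\qquad
\zeta_r=\xi_r\prod_{i\notin I}o_i .
\]
The map $(\xi,o)\mapsto(\zeta,o)$ is a bijection, and all three properties follow.
\end{proof}

To \emph{wire} a family of paths, we apply Lemma \ref{lem:wire} to each of them independently with all $\theta_j=1$, and concatenate the coordinates. On a path $\gamma$ all the $\zeta_j$ then equal one uniform sign $s_\gamma$. Put $s=\prod_\gamma s_\gamma$ and $M=(1+s)/2$. Both $A$ and $Y$ can compute $M$ from their parents. To \emph{flip} $\gamma$ is to negate its private signs. This changes only covariates on $\gamma$, preserves the law of $X$, and replaces $M$ by $1-M$.

We will use repeatedly that if two laws can produce the same $Q$, then the minimax bias is at least half the difference of their effects.

\begin{proof}[Proof of Theorem \ref{th:cut}]
We begin with part 1. Let $e_O(z)$ be a version of $P(A=1\mid O=z)$ with values in $[\delta,1-\delta]$ everywhere. Consider the doubly robust score built from the true propensity and the recorded regressions,
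\[
\psi(z)=b_1^*(z)-b_0^*(z)+\frac{A\{Y-b_1^*(z)\}}{e_O(z)}-\frac{(1-A)\{Y-b_0^*(z)\}}{1-e_O(z)} .
\]
Conditioning on $O$ gives $E\psi(O)=\tau(P)$. Conditioning on $(A,O^*)$ gives $E\psi(O^*)=\tau_O^*(Q)$. If $A=1$, then for every $z$
\[
\psi(z)=Y-b_0^*(z)+\{Y-b_1^*(z)\}\{1/e_O(z)-1\}\in[(Y-1)/\delta,\ Y/\delta].
\]
If $A=0$, then likewise $\psi(z)\in[-Y/\delta,(1-Y)/\delta]$. Hence the bias is at most $\Pr(O^*\neq O)/\delta\leq\kappa/\delta$.

For part 2, take a flow $(f_\gamma)$ of value $\kappa$ for the capacities $\eps_W$ on $Z$ and $\infty$ elsewhere, and wire its paths. For $0\leq t\leq1-2\delta$ define $P_t$ by giving each subject, independently of $X$, one of three types:
\[
\begin{array}{lll}
\text{type 1:}&A=Y=M,&\text{with probability }1-\delta-t,\\
\text{type 2:}&A=Y=1-M,&\text{with probability }t,\\
\text{type 3:}&A=1-M,\ Y=M,&\text{with probability }\delta.
\end{array}
\]
Equivalently, $A\neq M$ with probability $\delta+t$, and then $Y=M$, except that when $A\neq M$ we set $Y=A$ with probability $t/(\delta+t)$. So $P_t\in\PP$ and $\tau(P_t)=t/(\delta+t)$.

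Flipping a path while keeping $(A,Y)$ fixed exchanges types 1 and 2. Under $P_0$, select at random disjoint groups of type 1 subjects, of probability $f_\gamma$ each, and flip $\gamma$ in the corresponding group. The result has law $P_\kappa$. Under $P_{2\kappa}$, do the same with type 2 subjects. The result again has law $P_\kappa$. In both cases $W\in Z$ is altered with probability $\sum_{\gamma\ni W}f_\gamma\leq\eps_W$. So $P_0$ and $P_{2\kappa}$ can produce the same $Q$, and their effects differ by $2\kappa/(\delta+2\kappa)$.

For part 3, since $B_{\rm sparse}\leq B_{\rm all}$, it suffices to bound $B_{\rm sparse}$ from below. We first make $P_t$ strictly positive on the finite product of the state spaces. Mix each conditional law with the uniform law, giving the latter weight $\rho$. Then add $u_1$ to the conditional probability of $A=1$, and $u_2A+u_3(1-A)$ to that of $Y=1$. The expressions for the joint probabilities and for $\tau$ are smooth in $(\rho,t,u)$ near the origin.

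At the origin, the vector $(P(A=1),P(A=1,Y=1),P(A=0,Y=1))$ has derivative zero in $t$. Its Jacobian in $u$ is triangular with diagonal $(1,1/2,1/2)$. By the implicit function theorem, for each small $\rho>0$ there is a smooth curve $u_\rho(t)$ with $u_\rho(0)=0$ along which the law of $(A,Y)$ is constant, and $u_\rho'(0)\to0$ as $\rho\to0$. For small $t$ this curve defines strictly positive laws $\tilde P_t\in\PP$. Given $\nu>0$, we can therefore fix $\rho$ so that, for all small $t>0$,
\begin{equation}\label{eq:pert}
\|(\tilde P_t-\tilde P_0)-(P_t-P_0)\|_1\leq\nu t,\qquad
\tau(\tilde P_t)-\tau(\tilde P_0)\geq(1/\delta-\nu)t .
\end{equation}

Call a transfer a family of masses $m(v,v')\geq0$ on pairs of states with the same $(A,Y)$. Its net change is the signed measure $\sum m(v,v')(1_{v'}-1_v)$. Its load on $W$ is the total mass of the pairs that differ at $W$. The flips in part 2, rescaled by $t/\kappa$, form a transfer with net change $P_t-P_0$ and load at most $t\eps_W/\kappa$ on $W\in Z$. The signed measure in \eqref{eq:pert} has zero $(A,Y)$ marginal, so it is the net change of a transfer of total mass at most $\nu t$. Together they give a transfer with net change $\tilde P_t-\tilde P_0$ and loads at most $t(\eps_W/\kappa+\nu)$.

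Now replace each pair $(v,v')$ by the consecutive pairs of a sequence from $v$ to $v'$ that changes the differing covariates one at a time, giving each new pair the mass $m(v,v')$. The net change telescopes and the loads are the same. The new transfer $\bar m$ has total mass $O(t)$.

Under $\tilde P_0$, record a subject in state $v$ as being in state $v'$ with probability $\bar m(v,v')/\{2\tilde P_0(v)\}$. Under $\tilde P_t$, record $v'$ as $v$ with probability $\bar m(v,v')/\{2\tilde P_t(v')\}$. By strict positivity these rules are well defined for small $t$. Both are sparse, and both yield the law $(\tilde P_0+\tilde P_t)/2$. Their error rates are at most $\eta\eps_W$ if
\[
t=\frac{2\eta}{1/\kappa+\nu/\min_{W\in Z}\eps_W}.
\]
By \eqref{eq:pert}, $B_{\rm sparse}(\eta\eps)\geq(1/\delta-\nu)t/2$ for small $\eta$. Divide by $\eta$, let $\eta\to0$, and then let $\nu\to0$.
\end{proof}

A bias of order $\kappa$ also arises from flips that ignore the true data. Let $\kappa\leq1/2$. Under $P_0$ flip at most one path, choosing $\gamma$ with probability $f_\gamma$ independently of $V$. Under the resulting law, $(A,Y)$ depends on the altered covariates only through their value of $M$, so this law is itself in $\PP$. Its effect is $E\{\cov(A,Y\mid M)/\var(A\mid M)\}\geq4(1-2\delta)\kappa(1-\kappa)$, whereas $\tau(P_0)=0$.

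\medskip
We need two more lemmas for the upper bounds under local errors. Call the pair $(W,W^*)$ the \emph{site} $W$. For $T\subset X$ let $\partial T$ be the set of covariates outside $T$ that are adjacent to $T$ in $\HH$.

\begin{lemma}\label{lem:markov}
Under a local mechanism the following hold, both unconditionally and given $A=a$.
\begin{enumerate}
\item Given the sites in $\partial T$, the sites in $T$ are independent of the remaining sites.
\item For $D\subset T$, the conditional probability that $W^*\neq W$ for all $W\in D$, given the sites outside $T$, is at most $\eps^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The law of $(X,A,Z^*)$ factorizes according to the graph obtained from $\G$ by deleting $Y$ and adding each $W^*$ with parents $K_W$. The sets $K_W$ and $\pa(A)$ are cliques of $\HH$. So in the moral graph, two vertices other than $A$ are adjacent only if they belong to the same site or to adjacent sites. The same is true if $A$ is deleted first. This gives the first claim. The second follows by conditioning further on $X$ and $A$.
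\end{proof}

For a root $R\in\{A,Y\}$, call $T\subset X$ an \emph{$R$-set} if $T\cup\{R\}$ is connected in $\HH$. The empty set is an $R$-set. Let $\partial_RT$ be the set of covariates outside $T$ that are adjacent to $T\cup\{R\}$. Below, $C$ denotes constants depending only on $|X|$, and $\|\cdot\|$ is the supremum norm.

\begin{lemma}\label{lem:expand}
Consider a law for the sites with the two properties of Lemma \ref{lem:markov}. Let $g$ be a bounded function of the true values of the neighbours of $R$. There are functions $h_T$, indexed by $R$-sets, such that $h_T$ depends only on the recorded values in $\partial_RT$, satisfies $\|h_T\|\leq C\|g\|\eps^T$, and the following holds. For every $J\subset X$ and every bounded function $F$ of the sites in $J$,
\[
\Big|E(Fg)-\sum_{T\cap J=\emptyset}E(Fh_T)\Big|
\leq C\|F\|\,\|g\|\sum_{T\cap J\neq\emptyset}\eps^T,
\]
where both sums are over $R$-sets.
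\end{lemma}

\begin{proof}
Let $L_W$ be the operator on functions of the sites that substitutes $W^*$ for the true value of $W$. These operators commute, and $(1-L_W)g$ vanishes wherever $W^*=W$.

By induction on $|T|$ we define a function $g_T$ of the sites in $\partial_RT$, starting from $g_\emptyset=g$. Once $g_T$ is defined, put, for $D\subset\partial_RT$,
\[
g_{T,D}=\prod_{W\in D}(1-L_W)\prod_{W\in\partial_RT\setminus D}L_W\ g_T,\qquad h_T=g_{T,\emptyset}.
\]
Then $g_T=\sum_Dg_{T,D}$, and $h_T$ depends only on recorded values. Moreover $\|g_{T,D}\|\leq2^{|D|}\|g_T\|$, and $g_{T,D}$ vanishes unless every entry in $D$ is wrong. For a non-empty $R$-set $T'$ define
\[
g_{T'}=\sum E(g_{T,D}\mid\text{sites outside }T'),
\]
where the sum is over $R$-sets $T$ and non-empty $D\subset\partial_RT$ with $T\cup D=T'$.

We have $\partial_RT\setminus D\subset\partial_RT'$ and $\partial T'\subset\partial_RT'$. So by the first property $g_{T'}$ is a function of the sites in $\partial_RT'$. By the second, each summand is almost surely at most $2^{|D|}\|g_T\|\eps^D$ in absolute value, and we choose versions for which this holds everywhere. By induction $\|h_T\|\leq\|g_T\|\leq C\|g\|\eps^T$.

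Now sum the identity
\[
E(Fg_T)=E(Fh_T)+\sum_{D\neq\emptyset}E(Fg_{T,D})
\]
over the $R$-sets $T$ disjoint from $J$. If $T'=T\cup D$ is also disjoint from $J$, then $F$ is a function of the sites outside $T'$. The terms with this value of $T'$ therefore add up to $E(Fg_{T'})$, and cancel the same term on the left. What remains is
\[
E(Fg)-\sum_{T\cap J=\emptyset}E(Fh_T)=\sum_{T\cap J=\emptyset}\ \sum_{D\cap J\neq\emptyset}E(Fg_{T,D}).
\]
Each term on the right is at most $C\|F\|\|g\|\eps^{T\cup D}$ in absolute value, and $T\cup D$ is an $R$-set that meets $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:path}]
We begin with the upper bound. Suppose that $P,P'\in\PP$, each with its own local mechanism, produce the same $Q$. It suffices to show that $|\tau(P)-\tau(P')|\leq C\lambda/\delta$, since a method can return the effect of any law compatible with $Q$. We compare $E_P\mu_1$ with $E_{P'}\mu_1'$. The other treatment arm is symmetric.

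Apply Lemma \ref{lem:expand} under $P$, with root $Y$ and $g=\mu_1$, to obtain functions $h_T$. Apply it under $P'$ given $A=1$, with root $A$ and $g=1/e'$, to obtain functions $q_S$. All of these depend only on $Z^*$, and
\[
\|h_T\|\leq C\eps^T,\qquad\|q_S\|\leq C\eps^S/\delta .
\]
For an $A$-set $S$ and a $Y$-set $T$, write $S\mid T$ if $S\cup\{A\}$ and $T\cup\{Y\}$ are disjoint and no edge of $\HH$ joins them. If this fails, then $S\cup T$ contains a member of $\Gamma$, and so $\eps^S\eps^T\leq\lambda$. Define
\[
\Psi=\sum_{S\mid\emptyset}E_Q(Aq_SY)+\sum_{\emptyset\mid T}E_Q(h_T)-\sum_{S\mid T}E_Q(Aq_Sh_T).
\]
We evaluate $\Psi$ under each of the two laws, writing $\approx$ for equality up to $C\lambda/\delta$.

Under $P$, Lemma \ref{lem:expand} with $F=1$ and $J=\pa(A)$ gives $\sum_{\emptyset\mid T}E_Q(h_T)\approx E_P\mu_1$. Next fix $S$ with $S\mid\emptyset$, and take $F=eq_S$ and $J=S\cup\partial_AS$. Then $T\cap J=\emptyset$ if and only if $S\mid T$. Since $Z^*$ is independent of $(A,Y)$ given $X$,
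\[
E_Q(Aq_SY)=E_P(eq_S\mu_1)\approx\sum_{T:\,S\mid T}E_P(eq_Sh_T)=\sum_{T:\,S\mid T}E_Q(Aq_Sh_T).
\]
Summing over $S$ yields $\Psi\approx E_P\mu_1$.

Under $P'$, take $F=\mu_1'$ and $J=\pa(Y)\setminus\{A\}$, and multiply the conclusion of the lemma by $P'(A=1)$. This gives
\[
E_{P'}\mu_1'=E_{P'}(A\mu_1'/e')\approx\sum_{S\mid\emptyset}E_Q(Aq_SY).
\]
Next fix $T$ with $\emptyset\mid T$, and take $F=h_T$ and $J=T\cup\partial_YT$. This gives
\[
E_Q(h_T)=E_{P'}(Ah_T/e')\approx\sum_{S:\,S\mid T}E_Q(Aq_Sh_T).
\]
Summing over $T$ yields $\Psi\approx E_{P'}\mu_1'$, which proves the upper bound.

We turn to the lower bound. Let $\gamma=(W_1,\dots,W_r)$ attain $\lambda$, and write $\eps_j$ for $\eps_{W_j}$. Put $a=1-2\delta$, $\rho=1-\eps_1$, $\Theta=\eps_2\cdots\eps_r$ and
\[
p=\frac{\rho(1-a^2)}{1-a^2\rho^2},\qquad q=\frac{a(1-\rho^2)}{1-a^2\rho^2}.
\]
Then $0\leq p\leq1$ and $a\eps_1\leq q\leq1$. Let $Y$ be binary, and put $\bar A=2A-1$ and $\bar Y=2Y-1$. We define two models using Lemma \ref{lem:wire}. In both, an error negates a private sign.
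\begin{itemize}
\item In the first, $\theta_j=\eps_{j+1}$ for all $j$, $E(\bar A\mid X)=a\zeta_1$ and $E(\bar Y\mid A,X)=\zeta_r/2$. The sign $\xi_1$ is misrecorded with probability $\eps_1/2$.
\item In the second, $\theta_1=p\eps_2$ and the other $\theta_j$ are as before. Also $E(\bar A\mid X)=a\rho\zeta_1$ and $E(\bar Y\mid A,X)=(\zeta_r+q\Theta\bar A)/2$, with $p\zeta_1$ in place of $\zeta_r$ if $r=1$. The sign $\xi_1$ is recorded correctly.
\end{itemize}
In both models, for $j\geq2$ the sign $\xi_j$ is misrecorded with probability
\[
\frac{\eps_j+\theta_{j-1}\zeta_{j-1}\zeta_j}{2(1+\theta_{j-1}\zeta_{j-1}\zeta_j)},
\]
where $0/0=0$. This lies in $[0,\eps_j]$ because $\theta_{j-1}\leq\eps_j$. Errors are drawn independently given $V$, so by Lemma \ref{lem:wire} the mechanisms are local. Both laws are in $\PP$, and their effects are $0$ and $q\Theta/2\geq a\lambda/2$.

Let $\zeta_j^*=\chi_j\xi_j^*$, defined in this way even if $W_j\notin Z$. The data are a function of $(o,A,Y,\zeta^*)$, and $o$ is uniform and independent of the rest. It remains to show that $(A,Y,\zeta^*)$ has the same law in both models.

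In both, $\bar A$ and $\zeta_1^*$ are uniform signs with correlation $a\rho$. Given $A$ and the earlier true and recorded signs, the pair $(\zeta_j,\zeta_j^*)$, $j\geq2$, has mass function
\[
\{1+(1-\eps_j)\zeta_j^*\zeta_j+\theta_{j-1}\zeta_{j-1}\zeta_j\}/4 .
\]
So we may first draw $\zeta_2^*,\dots,\zeta_r^*$ uniformly and independently of $(A,\zeta_1,\zeta_1^*)$, and then draw each $\zeta_j$ with mean $(1-\eps_j)\zeta_j^*+\theta_{j-1}\zeta_{j-1}$. Thus $(A,\zeta^*)$ has the same law in both models, and
\[
E(\zeta_r\mid A,\zeta^*)=\sum_{j\geq2}(1-\eps_j)\eps_{j+1}\cdots\eps_r\,\zeta_j^*+\theta_1\cdots\theta_{r-1}E(\zeta_1\mid A,\zeta_1^*).
\]
In the first model, Bayes' rule gives
\[
E(\zeta_1\mid A,\zeta_1^*)=\frac{a\bar A+\rho\zeta_1^*}{1+a\rho\bar A\zeta_1^*}=p\zeta_1^*+q\bar A .
\]
In the second, $\zeta_1=\zeta_1^*$. In both models, therefore, $2E(\bar Y\mid A,\zeta^*)$ equals the sum over $j\geq2$ above plus $\Theta(p\zeta_1^*+q\bar A)$. Since $Y$ is binary, the two laws agree.
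\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adj}]
Let $e^*=E(e\mid Z^*)\in[\delta,1-\delta]$. Since $Z^*$ is independent of $(A,Y)$ given $X$, we have $b_1^*=E(e\mu_1\mid Z^*)/e^*$ and $b_0^*=E\{(1-e)\mu_0\mid Z^*\}/(1-e^*)$. Hence
\begin{equation}\label{eq:cov}
\tau_Z^*(Q)-\tau(P)=E\left\{\frac{\cov(e,\mu_1\mid Z^*)}{e^*}+\frac{\cov(e,\mu_0\mid Z^*)}{1-e^*}\right\}.
\end{equation}
Given $Z^*$, let $X$ and $\tilde X$ be independent draws from the conditional law of the covariates. Then $2\cov(e,\mu_a\mid Z^*)=E(\Delta_a\mid Z^*)$, where
\[
\Delta_a=\{e(X)-e(\tilde X)\}\{\mu_a(X)-\mu_a(\tilde X)\},\qquad|\Delta_a|\leq1-2\delta .
\]
Let $\mathcal T$ be the largest $A$-set on all of whose members $X$ and $\tilde X$ differ. Let $\mathcal C$ be the event that $\mathcal T$ meets $\pa(Y)$.

Fix an $A$-set $T$ disjoint from $\pa(Y)$, and argue given $Z^*$. By Lemma \ref{lem:markov}, the true values in $T$ are independent of the remaining ones given those in $\partial T$. Two independent draws can agree on $\partial T$ only at atoms of its law. Given agreement at such an atom, $X_T$ and $\tilde X_T$ are independent, identically distributed, and independent of all the other coordinates. So exchanging $X_T$ and $\tilde X_T$ preserves the joint law restricted to the event of agreement on $\partial T$.

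The event $\{\mathcal T=T\}$ is contained in that event and is unchanged by the exchange. On it the two draws agree on $\pa(A)\setminus T$, so the exchange negates the first factor of $\Delta_a$. It leaves the second factor unchanged, because $T$ is disjoint from $\pa(Y)$. Hence this event contributes zero to $E(\Delta_a\mid Z^*)$. Summing over $T$ gives
\[
|\cov(e,\mu_a\mid Z^*)|\leq\tfrac12(1-2\delta)\Pr(\mathcal C\mid Z^*).
\]
By \eqref{eq:cov}, the bias is at most $(1-2\delta)\Pr(\mathcal C)/\{2\delta(1-\delta)\}$.

Let $D$ and $\tilde D$ be the sets of members of $Z$ at which $X$ and $\tilde X$, respectively, differ from $Z^*$. On $\mathcal C$ the two draws differ at every vertex of some $\gamma\in\Gamma$. Then $\gamma\cap Z\subset D\cup\tilde D$, so $D$ or $\tilde D$ outvotes $\gamma$. Each of these two sets has the law of the actual set of wrong entries. Given the true values, entries are wrong independently with probabilities at most $\eps_W$, and outvoting is preserved when a set is enlarged. Hence $\Pr(\mathcal C)\leq2\omega(\Gamma)$, which proves the upper bound.

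For the lower bound, wire the paths of $\Gamma'$. Let $Y=M$ and $e=\delta+(1-2\delta)M$, so that $\tau(P)=0$. Each $W\in Z$ has at most one private sign. Misrecord it, independently, with probability $\eps_W$. Then
\[
\tau_Z^*(Q)=E\frac{\cov(A,Y\mid Z^*)}{\var(A\mid Z^*)}
\geq4(1-2\delta)E\var(M\mid Z^*)
=(1-2\delta)\big[1-E\{E(s\mid Z^*)^2\}\big].
\]
Revealing all the signs $o$ can only increase the last expectation. Once they are revealed, the data consist of one noisy vote for $s_\gamma$ from each $W\in\gamma\cap Z$, independently across paths. If $m_\gamma$ is the conditional mean of $s_\gamma$ given its votes, it follows that $E\{E(s\mid Z^*)^2\}\leq\prod_\gamma E(m_\gamma^2)$.

The Bayes rule for guessing $s_\gamma$ is the majority vote with weights $\log\{(1-\eps_W)/\eps_W\}$, ties being broken at random. Its error probability equals $E(1-|m_\gamma|)/2$ and is at least $\omega(\{\gamma\})/2$. So $E(m_\gamma^2)\leq E|m_\gamma|\leq1-\omega(\{\gamma\})$. Finally $\prod_{\gamma\in\Gamma'}\{1-\omega(\{\gamma\})\}=1-\omega(\Gamma')$, because the paths share no vertex of $Z$.
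\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\kappa$ is a fixed positive multiple of $\eps$, and $\lambda=\eps^k$. A path with $j$ recorded vertices is outvoted with probability of order $\eps^{\lceil j/2\rceil}$. Apply Theorems \ref{th:cut}, \ref{th:path} and \ref{th:adj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:design}]
For an integer solution $x$ of the constraints \eqref{eq:lp}, let $Z(x)=\{W:x(W'')>x(W')\}\subset N$. Its cost is the value of the objective. Along a path from $Y$ to $A$, $x$ goes from $0$ to $k$ and can increase only by one unit at each member of $Z(x)$. So $Z(x)$ has depth at least $k$.

Conversely, let $Z\subset N$ have depth at least $k$. Consider the paths of covariates in $\HH$ from a parent of $Y$ to $W$. Let $x_Z(W'')$ be the least number of members of $Z$ on such a path, and let $x_Z(W')$ be the same number without counting $W$. Truncate both at $k$, and set both to $k$ if there is no such path. Then $x_Z$ is feasible and $Z(x_Z)\subset Z$.

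The constraints are integer bounds on coordinates and on differences of two coordinates. Hence the feasible polytope has integer vertices, and it is closed under coordinatewise maxima and minima. Since $\max(x,y)+\min(x,y)=x+y$, the set of optimal solutions is closed under them too. So $x^*$ is the coordinatewise largest optimal solution. As the unique maximizer of a linear function on a face, it is a vertex, and hence integer. By the first two paragraphs, $O_k$ has minimum cost among sets of depth at least $k$. It is found by solving two linear programs of polynomial size.

Let $Z$ be another set of minimum cost. Then $x_Z$ is optimal, so $x_Z\leq x^*$, and $Z(x_Z)=Z$ because costs are positive.

Suppose a path in $\HH$ from $Y$ to $W\in Z\setminus O_k$ avoids $O_k\cup\{A\}$. Then $x^*(W'')=0$, which contradicts $x^*(W'')\geq x_Z(W'')\geq1$. Suppose a path from $W\in O_k\setminus Z$ to $A$ avoids $Z\cup\{Y\}$. Then $x_Z(W')=k$, which contradicts $x_Z(W')\leq x^*(W')\leq k-1$.

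The moral graph of $\G$ agrees with $\HH$ once $A$ is deleted. The moral graph of $\{A\}\cup O_k\cup Z$ and its ancestors is a subgraph of $\HH$ that does not contain $Y$. Therefore $O_k\cup\{A\}$ d-separates $Y$ from $Z\setminus O_k$, and $Z$ d-separates $A$ from $O_k\setminus Z$. Rotnitzky and Smucler (2020) proved that, for two adjustment sets, these two d-separations imply $O_k\preceq Z$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association}, 119.

Dean, B. C., Griffis, A., Parekh, O. and Whitley, A. (2011). Approximation algorithms for $k$-hurdle problems. \emph{Algorithmica}, 59.

Dennis, E., Kitaev, A., Landahl, A. and Preskill, J. (2002). Topological quantum memory. \emph{Journal of Mathematical Physics}, 43.

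Ford, L. R. and Fulkerson, D. R. (1962). \emph{Flows in Networks}. Princeton University Press.

Greenland, S. (1980). The effect of misclassification in the presence of covariates. \emph{American Journal of Epidemiology}, 112.

Guo, W., Yin, M., Wang, Y. and Jordan, M. I. (2022). Partial identification with noisy covariates: a robust optimization approach. \emph{Conference on Causal Learning and Reasoning}.

Henckel, L., Perkovi\'c, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. \emph{Journal of the Royal Statistical Society B}, 84.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, 63.

Kallus, N., Mao, X. and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

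Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. \emph{Networks}, 20.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105.

Ogburn, E. L. and VanderWeele, T. J. (2012). On the nondifferential misclassification of a binary confounder. \emph{Epidemiology}, 23.

Pearl, J. (2009). \emph{Causality}, second edition. Cambridge University Press.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{Journal of Machine Learning Research}, 21.

Schulman, L. J. and Srivastava, P. (2016). Stability of causal inference. \emph{Conference on Uncertainty in Artificial Intelligence}.

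Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{National Conference on Artificial Intelligence}.

Smucler, E. and Rotnitzky, A. (2022). A note on efficient minimum cost adjustment sets in causal graphical models. arXiv:2201.02037.

Smucler, E., Sapienza, F. and Rotnitzky, A. (2022). Efficient adjustment sets in causal graphical models with hidden variables. \emph{Biometrika}, 109.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Communications in Mathematical Physics}, 152.

van der Zander, B., Li\'skiewicz, M. and Textor, J. (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. \emph{Artificial Intelligence}, 270.

Wagner, D. K. (1990). Disjoint $(s,t)$-cuts in a network. \emph{Networks}, 20.

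Zhang, J. and Lee, J. (2024). A general condition for bias attenuation by a nondifferentially mismeasured confounder. arXiv:2409.12928.

Zhang, Y. F. and Gopalakrishnan, S. (2025). Stability of mixed-state phases under weak decoherence. Preprint.
\par}

\end{document}
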